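# Modal block preconditioners and sharp worst-case bounds for the Morse-Ingard equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Morse-Ingard equations couple the temperature and pressure of a periodically heated gas. They involve the ratio $\gamma$ of specific heats, a thermal parameter $\mathcal M$ and a viscous parameter $\Lambda$. Kirby and Coogan showed that, on fine meshes and under $H^2$ regularity, block Jacobi and block Gauss-Seidel preconditioning confine the eigenvalues of the finite element system to balls around 1 whose radii involve a Helmholtz stability constant. We show that the same two methods, applied after a pointwise change to thermal and acoustic unknowns, give radii $\sqrt\rho$ and $\rho$, where
$$\rho=2\sqrt\gamma\,(\gamma-1)\,C_\Gamma\,|\mathcal M-\Lambda|\sqrt{\mathcal M}.$$
This holds on every conforming mesh, with no regularity assumption, provided that $1<\gamma\le2$, $\mathcal M,\Lambda\le10^{-2}$ and $\rho\le1/4$. The domain enters only through a trace constant $C_\Gamma$ of the absorbing boundary. The Gauss-Seidel iteration converges in $H^1$ at rate $\rho$. In the worst case over domains and meshes, this radius is optimal up to a constant among block triangular preconditioners built from the mass, stiffness and boundary matrices with coefficients depending only on the physical parameters. In contrast, for fixed $\Lambda/\mathcal M\neq1$ and an indefinite pressure block, the worst-case GMRES iteration count of the original Gauss-Seidel preconditioner grows like $\mathcal M^{-2}$.

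## 1. Introduction

Photoacoustic sensors detect a trace gas by heating it with a modulated laser and recording the resulting waves with a small quartz tuning fork. The signal is mainly acoustic in the so-called QEPAS configuration and mainly thermal in the ROTADE configuration. The Morse-Ingard equations [1] describe both effects. A design study must solve these equations on many geometries, some of them close to acoustic resonance. One therefore wants a linear solver that is insensitive to the geometry as well as to the mesh.

Brennan and Kirby [2] gave finite element error estimates for the coupled system and analyzed block preconditioners, with mesh-dependent eigenvalue bounds. Kaderli *et al* [3] removed the temperature Laplacian from the pressure equation and found an analytical solution in terms of a thermal and an acoustic mode. Safin *et al* [4] developed a solver for a model with perfectly matched layers.

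Kirby and Coogan [5, Theorems 4.1 and 4.2] then proved mesh-independent eigenvalue bounds for block Jacobi and block Gauss-Seidel preconditioning of the reformulated system. Their Gauss-Seidel radius is $C_TC_P(\gamma-1)|1-\Lambda/\mathcal M|$, and their Jacobi radius is its square root. Here $C_T$ and $C_P$ are unquantified bounds on the inverses of the diagonal blocks, obtained for sufficiently fine meshes under $H^2$ regularity. The balls may contain the origin, and no convergence rate is given. To our knowledge, these remain the best eigenvalue bounds for this system.

More recently, Wei, Klöckner and Kirby [6] used the two modes to decouple the exterior Neumann problem, and reported that their transformation is ill-conditioned. In [7], they derived other far-field conditions, under which the modes remain decoupled, and named the preconditioners of [5] as one way to solve the coupled form. General results on compact perturbations [8, 9, 10] can give mesh-independent GMRES estimates. Their constants involve the norm of the inverse operator, and so depend on the domain and the parameters.

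In this paper, we keep the boundary value problem of [5], which does not decouple, and improve its eigenvalue theorems in two steps. First, we study the original preconditioners when the pressure block is indefinite, as it is for both sensors. We remove the mesh and regularity hypotheses, find an explicit and asymptotically sharp domain-independent radius, and bound the eigenvalues away from zero (Theorem 4.1). For fixed $\Lambda/\mathcal M\ne1$ and small $\mathcal M$, we show that the worst-case GMRES rate for the Gauss-Seidel preconditioner is $1-\Theta(\mathcal M^2)$ (Theorem 4.2).

Second, we apply the block splittings to the modal unknowns, which leaves the work per iteration essentially unchanged. Our main result, Theorem 4.3, gives the radius $\rho$ under the hypotheses in the abstract. Thus the radius is $\mathcal O(\mathcal M^{3/2})$ for fixed $\Lambda/\mathcal M$, however resonant the domain. For the QEPAS parameters in a box with a thin margin around the fork, it is below $1.4\times10^{-6}$. Theorem 4.4 shows that no constant change of variables followed by a block triangular splitting has a smaller worst-case radius, apart from a constant factor. The modes themselves come from [3, 6]. What is new is their use to precondition the coupled boundary value problem, together with the upper and lower bounds.

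Section 2 states the equations and their discretization. Section 3 gives stability estimates that hold on arbitrary meshes. The preconditioners are analyzed in Section 4, and Section 5 evaluates the bounds in examples.

## 2. The equations and their discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary consists of an absorbing part $\Gamma_a$, possibly empty, and a wall $\Gamma_w$. Let $\gamma>1$ and $\mathcal M,\Lambda>0$. The nondimensional equations for the temperature $T$ and pressure $P$ with source $S$ are
$$
\begin{aligned}
-\mathcal M\Delta T-iT+\sigma_1P&=-S,\\
\sigma_2T-a\Delta P-\kappa^2P&=i\gamma\tfrac{\Lambda}{\mathcal M}S.
\end{aligned}\tag{1}
$$
We impose $\partial_nT=0$ on $\partial\Omega$, $\partial_nP=0$ on $\Gamma_w$, and $\partial_nP=i\sqrt\gamma P$ on $\Gamma_a$. The coefficients are
$$
a=1-i\gamma\Lambda,\qquad \sigma_1=i\tfrac{\gamma-1}{\gamma},\qquad \sigma_2=\gamma\left(1-\tfrac{\Lambda}{\mathcal M}\right),\qquad \kappa^2=\sigma_2+\tfrac{\Lambda}{\mathcal M}.
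$$
We also set
$$
\sigma=(\gamma-1)\left(1-\tfrac{\Lambda}{\mathcal M}\right),\qquad \delta=\mathcal M\sigma,\qquad \nu=\Lambda+(\gamma-1)\mathcal M, \tag{2}
$$
so that $\sigma_1\sigma_2=i\sigma$, $\kappa^2=1+\sigma$ and $\nu=\gamma\Lambda+\delta$. If $\Lambda=\mathcal M$, then (1) is already triangular, so we assume $\Lambda\neq\mathcal M$ throughout.

In [5], the coefficient $\kappa^2$ is printed as $\sigma_2-\Lambda/\mathcal M$. Repeating the elimination that leads to (1) gives the plus sign, in agreement with [6, 7]. We use the corrected sign and comment on the printed one after Theorem 4.1.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2(\Omega)$ inner product and norm, with the former linear in its first argument. Let $\|\cdot\|_{\Gamma_a}$ be the $L^2(\Gamma_a)$ norm, and put
$$
\|v\|_{\mathcal M}^2=\|v\|^2+\mathcal M\|\nabla v\|^2,\qquad \|v\|_*^2=\|v\|_{H^1}^2+\|v\|_{\Gamma_a}^2 .
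$$

We discretize both unknowns in a finite-dimensional space $\mathcal V_h\subset H^1(\Omega)$ with a real basis. Nothing else is required of $\mathcal V_h$, and we equip it with the $L^2$ inner product. Let $R:\mathcal V_h\to L^2(\Gamma_a)$ be the trace map and $B=R^*R$. Define $L$ on $\mathcal V_h$ by $(Lu,v)=(\nabla u,\nabla v)$. The Galerkin system is $AU=F$, with
$$
A=\begin{bmatrix}H_T&\sigma_1\\ \sigma_2&H_P\end{bmatrix},\qquad H_T=\mathcal ML-i,\qquad H_P=a(L-i\sqrt\gamma B)-\kappa^2. \tag{3}
$$
These blocks are the assembled matrices multiplied by the inverse mass matrix. That factor cancels from every preconditioned operator below.

## 3. Finite element stability

### 3.1. Helmholtz-type equations

The geometry enters our estimates only through a constant $C_\Gamma>0$ such that
$$
\|v\|_{\Gamma_a}^2\le C_\Gamma\,\mathcal M^{-1/2}\|v\|_{\mathcal M}^2,\qquad v\in H^1(\Omega). \tag{4}
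$$
On a fixed domain, the trace inequality $\|v\|^2_{\partial\Omega}\le C\|v\|\|v\|_{H^1}$ provides such a constant for all $\mathcal M\le1$. For the usual truncation by a box, the constant does not depend on the size of the box or on the obstacle inside it.

**Lemma 3.1.** *Let $\Omega$ lie in a box with sides of length at least $2\sqrt{\mathcal M}$, and let $\Gamma_a$ be a union of faces of the box. Suppose that $\Omega$ contains every interior point of the box within distance $\sqrt{\mathcal M}$ of $\Gamma_a$. Then (4) holds with $C_\Gamma=2d$.*

*Proof.* For $v\in H^1(0,w)$, averaging $|v(0)|^2\le|v(x)|^2+2\|v\|\|v'\|$ over $x$ gives $|v(0)|^2\le2w^{-1}\|v\|^2+w\|v'\|^2$. Apply this with $w=\sqrt{\mathcal M}$ along the normals to each face in $\Gamma_a$. Almost every point belongs to at most $d$ of the resulting layers. ∎

Next, we bound the diagonal blocks of (3) directly, with no duality argument.

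**Lemma 3.2.** *We have $\|H_T^{-1}\|\le1$ and $\|u\|_{\mathcal M}^2\le\sqrt2\,|(H_Tu,u)|$. If $\kappa^2>0$, then*
$$
\|u\|^2\le C_P|(H_Pu,u)|,\qquad \gamma\Lambda\|\nabla u\|^2\le|(H_Pu,u)|,\qquad C_P=\frac{|a|}{\gamma\Lambda\kappa^2}. \tag{5}
$$
*If $\kappa^2$ in (3) is any negative number, the two inequalities hold with $C_P=|a|/|\kappa^2|$.*

*Proof.* The claims for $H_T$ follow from $(H_Tu,u)=\mathcal M\|\nabla u\|^2-i\|u\|^2$. The number $((L-i\sqrt\gamma B)u,u)$ lies in the closed fourth quadrant. The distance from $\kappa^2/a$ to this quadrant is $\gamma\Lambda\kappa^2/|a|^2$ if $\kappa^2>0$, and $|\kappa^2|/|a|^2$ if $\kappa^2<0$. This gives the first inequality. The second follows from $-\Im(H_Pu,u)=\gamma\Lambda\|\nabla u\|^2+\sqrt\gamma\|u\|^2_{\Gamma_a}$. ∎

The constant $C_P$ in (5) is large because acoustic resonances are only weakly damped. The response to *boundary* data, measured on the boundary, does not have this defect. The following standard energy arguments make this precise.

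**Lemma 3.3.** *Let $g\in L^2(\Gamma_a)$. In each case below, $H$ is invertible, and we put $u=H^{-1}R^*g$.*

*(a) If $|(Hv,v)|\ge c\|v\|_{\mathcal M}^2$ on $\mathcal V_h$ with $c>0$, and (4) holds, then*
$$
\|u\|_{\mathcal M}\le c^{-1}C_\Gamma^{1/2}\mathcal M^{-1/4}\|g\|_{\Gamma_a},\qquad \|u\|_{\Gamma_a}\le c^{-1}C_\Gamma\mathcal M^{-1/2}\|g\|_{\Gamma_a}.
$$

*(b) If $H=L-z-i\beta B$ with $\Im z>0$ and $\Re\beta>0$, then*
$$
\|u\|_{\Gamma_a}\le\frac{\|g\|_{\Gamma_a}}{\Re\beta},\qquad 
\|u\|_*^2\le\left(\frac{1+|z|}{4\,\Im z\,\Re\beta}+\frac{1+|\beta|+\Re\beta}{(\Re\beta)^2}\right)\|g\|_{\Gamma_a}^2 .
$$

*Proof.* In both cases, $|(Hu,u)|\le\|g\|_{\Gamma_a}\|u\|_{\Gamma_a}$. Together with (4), this proves (a). For (b), the imaginary part gives
$$
\Im z\,\|u\|^2+\Re\beta\,\|u\|_{\Gamma_a}^2\le\|g\|_{\Gamma_a}\|u\|_{\Gamma_a}.
$$
This yields injectivity, the trace bound, and $\|u\|^2\le\|g\|_{\Gamma_a}^2/(4\,\Im z\,\Re\beta)$. The real part gives $\|\nabla u\|^2\le|z|\|u\|^2+|\beta|\|u\|_{\Gamma_a}^2+\|g\|_{\Gamma_a}\|u\|_{\Gamma_a}$. Adding the three bounds finishes the proof. ∎

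### 3.2. The coupled system

Let $G=(1+i\mathcal ML)^{-1}=-iH_T^{-1}$. This operator is normal, with $\|G\|\le1$ and $G=1-i\mathcal MGL$. The Schur complement of $H_T$ in $A$ is
$$
\Sigma=H_P+\sigma G=(a-i\delta G)L-i\sqrt\gamma\,aB-1. \tag{6}
$$
For a restricted range of parameters, solvability already follows from the coercivity proved in [2]. Formula (6) gives it in general.

**Proposition 3.1.** *For every $\mathcal V_h$, the operator $A$ is invertible, and $\|\Sigma^{-1}\|\le C_\Sigma:=1+(1+|\delta|)/\Lambda$.*

*Proof.* On an eigenvector of $L$ with eigenvalue $t/\mathcal M$, the factor $a-i\delta G$ equals
$$
1-\frac{\delta t}{1+t^2}-i\left(\gamma\Lambda+\frac{\delta}{1+t^2}\right).
$$
Its real part is at most $1+|\delta|$, and its imaginary part is at most $-\min\{\gamma\Lambda,\nu\}\le-\Lambda$. Both parts of $-ia=-\gamma\Lambda-i$ are negative. With $c=\Lambda/(1+|\delta|)$, it follows that
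$$
(1+c)|(\Sigma u,u)|\ge-\Im(\Sigma u,u)-c\,\Re(\Sigma u,u)\ge c\|u\|^2 .\qquad∎
$$

## 4. Block preconditioners and their analysis

### 4.1. Block structure

Consider a $2\times2$ block matrix $A$ with invertible diagonal blocks. Let $\Pi_J$ be its block diagonal part and $\Pi_{GS}$ its block lower triangular part. With $N_1=-A_{11}^{-1}A_{12}$ and $N_2=-A_{22}^{-1}A_{21}$,
$$
I-\Pi_J^{-1}A=\begin{bmatrix}0&N_1\\N_2&0\end{bmatrix},\qquad 
I-\Pi_{GS}^{-1}A=\begin{bmatrix}0&N_1\\0&N_2N_1\end{bmatrix}. \tag{7}
$$
Let $\mu$ run through the eigenvalues of $N_2N_1$. The Jacobi eigenvalues are then $1\pm\sqrt\mu$, and the Gauss-Seidel eigenvalues are $1$ and $1-\mu$. This reduction is the one used in [5]; see also [11].

We write $\mathbf r_k$ for the preconditioned residuals of left-preconditioned GMRES. Thus $\mathbf r_k$ minimizes the norm of $p(\Pi^{-1}A)\mathbf r_0$ over polynomials $p$ of degree at most $k$ with $p(0)=1$.

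### 4.2. Splitting temperature from pressure

The preconditioners of [5] are $\Pi_J$ and $\Pi_{GS}$ for (3). In this case, $N_1=-\sigma_1H_T^{-1}$ and
$$
Z:=I-N_2N_1=I+\sigma H_P^{-1}G=H_P^{-1}\Sigma. \tag{8}
$$

**Theorem 4.1.** *Let $\kappa^2>0$, and put*
$$
\rho_0=\frac{|\sigma||a|}{\gamma\Lambda\kappa^2},\qquad c_0=\frac1{1+|\sigma|C_\Sigma}.
$$
*For every $\Omega$ and $\mathcal V_h$, the eigenvalues of $\Pi_{GS}^{-1}A$ satisfy $|\lambda-1|\le\rho_0$ and $|\lambda|\ge c_0$. Those of $\Pi_J^{-1}A$ satisfy $|\lambda-1|\le\sqrt{\rho_0}$ and $|\lambda|\ge c_0/3$. For some domain and mesh, $\Pi_{GS}^{-1}A$ has an eigenvalue with*
$$
|\lambda-1|=\frac{\rho_0}{|a|\,|1+i\mathcal M\kappa^2|}.
$$

*Proof.* Lemma 3.2 gives $\|Z-I\|\le\rho_0$. Since $Z^{-1}=I-\sigma\Sigma^{-1}G$, Proposition 3.1 gives $\|Z^{-1}\|\le1/c_0$. The bounds now follow from (7). For the Jacobi lower bound, note that $\lambda(2-\lambda)$ is an eigenvalue of $Z$ and that $|2-\lambda|\le3$ when $|\lambda|\le1$.

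For the last claim, take $\Gamma_a=\emptyset$ and dilate any mesh until $\kappa^2$ is an eigenvalue of $L$. On the corresponding eigenvector, $H_P=-i\gamma\Lambda\kappa^2$ and $G=(1+i\mathcal M\kappa^2)^{-1}$. ∎

With the sign printed in [5], $\kappa^2\approx-2.23$ for both sensors. The same argument then gives the Gauss-Seidel radius $|\sigma||a|/|\kappa^2|<0.093$ on every domain and mesh. For the physical equations, $\kappa^2\approx0.79$, and $\rho_0$ is of order $\mathcal M^{-1}$.

A large radius need not mean slow convergence, since GMRES can remove a few outlying eigenvalues. The next result determines the worst case.

**Theorem 4.2.** *Fix $\gamma$, $C_\Gamma$ and $r=\Lambda/\mathcal M\ne1$, with $\kappa^2>0$. There are $c,C,\mathcal M_0>0$, depending only on these, such that the following hold for $\mathcal M\le\mathcal M_0$ and GMRES with preconditioner $\Pi_{GS}$ in the $L^2$ norm.*

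*(a) For every $\Omega$ satisfying (4) and every $\mathcal V_h$,*
$$\|\mathbf r_k\|\le C\mathcal M^{-1}e^{-c\mathcal M^2k}\|\mathbf r_0\|.$$

*(b) Let $\Omega_n$ contain the ball of radius $n$ about the origin. Let $\mathcal V_n$ be Lagrange spaces of fixed degree on uniformly shape-regular meshes of $\Omega_n$, with mesh size tending to zero. Then there are initial residuals such that, for every $k$,*
$$\liminf_{n\to\infty}\|\mathbf r_k\|/\|\mathbf r_0\|\ge e^{-C\mathcal M^2k}.$$

By Lemma 3.1, both parts apply to a tuning fork in a sequence of growing boxes. The worst-case iteration count for a tolerance $\varepsilon\le\mathcal M$ is therefore of exact order $\mathcal M^{-2}\log(1/\varepsilon)$.

*Proof of (a).* We use the one-step argument of Eisenstat, Elman and Schultz [12], after finding a suitable rotation of $\Sigma H_P^{-1}$. For $u\in\mathcal V_h$, put
$$
v=(L-i\sqrt\gamma B)u,\qquad s=\|\nabla u\|^2,\qquad q=\sqrt\gamma\|u\|^2_{\Gamma_a},\qquad N^2=\|u\|^2+\|v\|^2 .
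$$
Then $(u,v)=s+iq$, so $s,q\le N^2$. Also $H_Pu=av-\kappa^2u$, and
$$
Gu=u-i\mathcal MGv+e,\qquad e=\mathcal M\sqrt\gamma\,GBu .
$$
Lemmas 3.2 and 3.3(a) give $\|e\|\le C\mathcal M^{3/4}\sqrt q$. Since $G$ is normal,
$$\|G^*u-u\|=\|Gu-u\|\le\mathcal MN+C\mathcal M^{3/4}\sqrt q.$$
With $\mathcal E=\mathcal M^{3/4}\sqrt q\,N+\mathcal M^2N^2$, we obtain
$$
\begin{aligned}
\Im\left[\bar a(Gu,v)\right]&=q+\gamma r\mathcal Ms-\mathcal M\,\Re(Gv,v)+\mathcal O(\mathcal E),\\
\Im(Gu,u)&=-\mathcal Ms+\mathcal O(\mathcal E).
\end{aligned}
$$
Now use (6), the identity $\gamma r+\kappa^2=\gamma+r$, and $C\mathcal E\le q+C'\mathcal M^{3/2}N^2$. This gives
$$
\sigma^{-1}\Im(\Sigma u,H_Pu)=\Im(Gu,H_Pu)\ge\mathcal M\left[(\gamma+r)s-\|v\|^2\right]-C\mathcal M^{3/2}N^2 .
$$
Up to errors of norm $\mathcal O(\mathcal M^{3/4}N)$, we have $\Sigma u=v-u$ and $H_Pu=v-\kappa^2u$. Hence
$$
\Re(\Sigma u,H_Pu)=\|v\|^2-(1+\kappa^2)s+\kappa^2\|u\|^2+\mathcal O(\mathcal M^{3/4}N^2).
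$$

Let $c_1=\gamma r\kappa^2/\sigma^2$, $c_2=(\gamma+r-1)/\sigma^2$ and $\alpha=1+c_1+c_2$. Comparing leading coefficients and the values at $t=1$ and $t=\kappa^2$ shows that
$$
(\gamma+r)t-t^2+\alpha(t-1)(t-\kappa^2)=c_1(t-1)^2+c_2(t-\kappa^2)^2 .
$$
The identity remains true when $t^2,t,1$ are replaced by $\|v\|^2,s,\|u\|^2$. So, with $\tau=\alpha\mathcal M-i/\sigma$ and $\mathcal M$ small,
$$
\Re\left[\tau(\Sigma u,H_Pu)\right]\ge\mathcal M\left[c_1\|v-u\|^2+c_2\|v-\kappa^2u\|^2\right]-C\mathcal M^{3/2}N^2\ge c\mathcal MN^2 .
$$
The last step uses $c_1,c_2>0$ and $\kappa^2\ne1$.

Both $\|\Sigma u\|$ and $\|H_Pu\|$ are at most $CN$. Expanding $\|H_Pu-\theta\mathcal M\tau\Sigma u\|^2$ for a small fixed $\theta>0$ therefore gives
$$
\|I-\theta\mathcal M\tau\,\Sigma H_P^{-1}\|\le e^{-c\mathcal M^2}.
$$
In a real orthonormal basis, $\Sigma$ and $H_P$ are complex symmetric. By transposition, the same bound holds for $I-\theta\mathcal M\tau Z$. Finally, (7) shows that for any polynomial $p$,
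$$
(I-\Pi_{GS}^{-1}A)\,p(\Pi_{GS}^{-1}A)=\begin{bmatrix}0&N_1p(Z)\\0&(I-Z)p(Z)\end{bmatrix},
$$
and this has norm at most $(1+\rho_0)\|p(Z)\|$. Take $p(z)=(1-\theta\mathcal M\tau z)^{k-1}$. ∎

*Proof of (b).* We first treat the whole space by the classical potential-theoretic approach to Krylov methods [13]. On $L^2(\mathbb R^d)$, the analog of (8) is
$$
Z_\infty=I+\sigma\,\phi(-\Delta)^{-1},\qquad \phi(\ell)=(1+i\mathcal M\ell)(a\ell-\kappa^2).
$$
As $\mathcal M\to0$, $\phi(\ell)\to\ell-\kappa^2$ locally uniformly, and $\phi$ is eventually injective on any fixed disc. We have $\phi(\kappa^2/a)=0$. The equation $\phi(z)=-\sigma$ is equivalent to
$$
\frac1z=a-\frac{i\delta}{1+i\mathcal Mz}, \tag{9}
$$
which has a root $z_p=1+i\nu+\mathcal O(\mathcal M^2)$.

Let $J=[0,2+2\kappa^2]$, and let $\mathcal G$ be the Green's function of the complement of the analytic arc $\phi(J)$ in the Riemann sphere. We claim that
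$$
\mathcal G(-\sigma,0)\le C\mathcal M^2. \tag{10}
$$
Let $D_1$ and $D_2$ be the open upper half-discs of radius $\frac14\min\{1,\kappa^2,|\sigma|\}$ centered at $1$ and $\kappa^2$. On $D_1\times D_2$, the function $\mathcal G(\phi(\ell),\phi(\ell'))$ is positive and harmonic in each variable. It vanishes as either variable approaches the real diameter of its half-disc.

This function is also bounded uniformly in $\mathcal M$. Indeed, $w\mapsto1/(w-\phi(\ell'))$ sends the pole to infinity and $\phi(\ell)$ to a bounded point $\zeta$. It sends the arc to a continuum $K$, and the endpoints of the arc to two points that are bounded and uniformly separated. A continuum has capacity at least $\frac14\operatorname{diam}K$ [14, Chapter 5], so its Green's function at $\zeta$ is at most $\log\left(4+4\operatorname{dist}(\zeta,K)/\operatorname{diam}K\right)$.

By Schwarz reflection and the interior gradient estimate, a bounded harmonic function on a half-disc that vanishes on the diameter is at most $C\,\Im\ell$ near the center. Applying this in each variable in turn gives $\mathcal G(-\sigma,0)\le C\,\Im z_p\,\Im(\kappa^2/a)$, which proves (10).

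Let $p$ have degree at most $k$, with $p(0)=1$. The function $|p(1+\sigma/w)|^2e^{-2k\mathcal G(w,0)}$ extends continuously to the sphere and is subharmonic off the arc. Let $\omega$ be harmonic measure at $-\sigma$, pulled back to $J$ by $\phi$. Then
$$
e^{-2k\mathcal G(-\sigma,0)}\le\int_J|p(1+\sigma/\phi(\ell))|^2\,d\omega(\ell).
$$
Harmonic measure on a smooth arc is absolutely continuous [15]. Hence there is a unit vector $g\in L^2(\mathbb R^d)$, with radial Fourier transform, whose spectral measure for $-\Delta$ is $\omega$. For this $g$ and all such $p$,
$$
\|p(Z_\infty)g\|\ge e^{-C\mathcal M^2k}. \tag{11}
$$

It remains to pass to $\Omega_n$, with $\mathcal M$ fixed. Extend functions by zero, and let $Q_n$ be the $L^2$ projection onto $\mathcal V_n$. Let $\varphi\in C_c^\infty(\mathbb R^d)$ have interpolants $\varphi_n$. For large $n$ these vanish near $\partial\Omega_n$, and they converge to $\varphi$ in $H^1$. In particular, $Q_n\to I$ strongly.

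For $f=(-a\Delta-\kappa^2)\varphi$, the difference $e_n=H_P^{-1}Q_nf-\varphi_n$ satisfies
$$|(H_Pe_n,e_n)|\le C\|\varphi-\varphi_n\|_{H^1}\|e_n\|_{H^1}.$$
By (5), $e_n\to0$. Such $f$ are dense in $L^2(\mathbb R^d)$, and $\|H_P^{-1}\|\le C_P$ for all $n$. So $H_P^{-1}Q_n$ converges strongly to $(-a\Delta-\kappa^2)^{-1}$. The same argument applies to $H_T$. Consequently, $Z^jQ_ng\to Z_\infty^jg$ for each $j$.

The vectors $Z_\infty g,\dots,Z_\infty^kg$ are linearly independent because $\omega$ has no atoms. Therefore $\min_p\|p(Z)Q_ng\|\to\min_p\|p(Z_\infty)g\|$. Take $\mathbf r_0=(0,Q_ng)$. The pressure component of $p(\Pi_{GS}^{-1}A)\mathbf r_0$ is $p(Z)Q_ng$, so (11) finishes the proof. ∎

### 4.3. Splitting the thermal mode from the acoustic mode

The difficulty in Theorem 4.2 is that $H_P$ resonates at wave number $\kappa$, while the coupled system resonates near wave number 1. We remove this mismatch by diagonalizing the zero-order terms before splitting. From now on, assume that
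$$
1<\gamma\le2,\qquad 0<\mathcal M,\Lambda\le10^{-2}. \tag{12}
$$
Then $|\delta|\le10^{-2}$, $|\delta|\le\nu\le0.02$ and $1\le|a|\le1.0002$. With $D=\operatorname{diag}(\mathcal M,a)$,
$$
D^{-1}A=L-W-i\sqrt\gamma\begin{bmatrix}0&0\\0&B\end{bmatrix},\qquad 
W=\begin{bmatrix}i/\mathcal M&-\sigma_1/\mathcal M\\-\sigma_2/a&\kappa^2/a\end{bmatrix}.
$$
The eigenvalues of $W$ are the squared thermal and acoustic wave numbers of [3, 6]. We need the following quantitative description.

**Lemma 4.1.** *Under (12), $W$ has eigenvalues $z_t=i(1+\xi)/\mathcal M$ and $z_p=1/(a(1+\xi))$, where $|\xi|\le1.02|\delta|$. The corresponding eigenvectors are the columns of*
$$
X=\begin{bmatrix}1&b_1\\b_2&1\end{bmatrix},\qquad b_1=\frac{-i\sigma_1}{1+i\mathcal Mz_p},\qquad b_2=\frac{-i\xi}{\sigma_1}.
$$
*Moreover,*
$$
|z_p|\le1.02,\quad \Im z_p\ge0.95\,\nu,\quad |b_1|\le0.51,\quad|b_2|\le0.03,\quad|b_1b_2|\le1.04|\delta| .
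$$

*Proof.* The characteristic equation is $(\mathcal Mz-i)(az-\kappa^2)=i\sigma$. Substituting $\mathcal Mz=i(1+\xi)$ gives
$$
a\xi^2+(a+i\mathcal M\kappa^2)\xi+i\delta=0 .
$$
The middle coefficient has real part 1. On the circle $|\xi|=1.02|\delta|$, we have $|a\xi^2+i\delta|<1.011|\delta|$. By Rouché's theorem, there is a root inside this circle. The formula for $z_p$ follows from $\det W=i/(\mathcal Ma)$, and the eigenvectors follow from the first row of $W$.

Now $|z_p|\le1.02$ and $|1+i\mathcal Mz_p|\ge0.9898$. Together with $|b_2|\le1.02\gamma|\mathcal M-\Lambda|$, this bounds $b_1$, $b_2$ and their product. Finally, $z_p$ satisfies (9) and $a-i\delta=1-i\nu$, so
$$|z_p^{-1}-(1-i\nu)|\le0.011|\delta|\le0.011\nu.$$
Since $|z_p|^{-2}\le1.03$, the bound on $\Im z_p$ follows. ∎

Put $\beta=\sqrt\gamma/(1-b_1b_2)$. Since $|b_1b_2|\le0.0104$,
$$
|\beta|\le1.011\sqrt\gamma\le1.43,\qquad|\beta|\le1.001\,\Re\beta,\qquad\Re\beta\ge0.98. \tag{13}
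$$
Define
$$
Y=\operatorname{diag}(\mathcal M,1)X^{-1}D^{-1}=\frac1{1-b_1b_2}\begin{bmatrix}1&-\mathcal Mb_1/a\\-b_2/\mathcal M&1/a\end{bmatrix}.
$$
Multiplying out gives
$$
\widehat A:=YAX=\begin{bmatrix}\widehat H_T&i\beta\mathcal Mb_1B\\-i\beta b_2B&\widehat H_P\end{bmatrix}, \tag{14}
$$
where
$$
\widehat H_T=H_T-i\xi+i\beta\mathcal Mb_1b_2B,\qquad \widehat H_P=L-z_p-i\beta B .
$$
The two modes now interact only on $\Gamma_a$.

Let $\widehat\Pi_J$ and $\widehat\Pi_{GS}$ be the block diagonal and block lower triangular parts of (14). The corresponding approximate inverse of $A$ is $X\widehat\Pi^{-1}Y$. As in [5], applying it takes one heat-type solve and one Helmholtz solve, each with the sparsity of the stiffness matrix. The only additional work is two pointwise $2\times2$ transformations.

These transformations are well-conditioned. Since $\|X-I\|\le0.51$, the condition number of $X$ is below $3.1$. That of $Y$ is bounded in terms of $\Lambda/\mathcal M$. The transformation in [6], whose reported condition number is about $4\times10^4$, differs from $X^{-1}$ only in how the two modes are normalized.

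**Theorem 4.3.** *Assume (4) and (12), and suppose that*
$$
\rho:=2\sqrt\gamma\,(\gamma-1)\,C_\Gamma\,|\mathcal M-\Lambda|\sqrt{\mathcal M}\le\tfrac14 .
$$
*Then, for every $\mathcal V_h$, both modal preconditioners are invertible and the following hold.*

*(a) The eigenvalues of $\widehat\Pi_J^{-1}\widehat A$ lie in the ball of radius $\sqrt\rho$ around 1. Those of $\widehat\Pi_{GS}^{-1}\widehat A$ lie in the ball of radius $\rho$ around 1, and at most $\operatorname{rank}R$ of them differ from 1.*

*(b) The iteration $U^{k+1}=U^k+X\widehat\Pi_{GS}^{-1}Y(F-AU^k)$ satisfies*
$$
\|U-U^k\|_{H^1}\le6\,C_\Gamma\,\rho^{k-1}\|U-U^0\|_{H^1},\qquad k\ge1 .
$$
*The residuals of GMRES in the $H^1$ norm with this preconditioner obey the same bound.*

Under (12), the condition $\rho\le1/4$ holds whenever $C_\Gamma\le88$. In particular, it is automatic in the setting of Lemma 3.1.

*Proof.* Lemma 4.1 and (13) give
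$$
|\beta b_1b_2|\,C_\Gamma\sqrt{\mathcal M}\le0.53\rho. \tag{15}
$$
By Lemma 3.2 and (4),
$$
|(\widehat H_Tu,u)|\ge\left(2^{-1/2}-|\xi|-0.53\rho\right)\|u\|^2_{\mathcal M}\ge0.56\|u\|_{\mathcal M}^2 .
$$
Thus Lemma 3.3(a) applies to $\widehat H_T$. Lemma 3.3(b) applies to $\widehat H_P$, and the constant in its second estimate is at most $0.55/\nu+3.1\le0.64/\nu$.

For (14), the operators in (7) are
$$N_1=-i\beta\mathcal Mb_1\widehat H_T^{-1}R^*R,\qquad N_2=i\beta b_2\widehat H_P^{-1}R^*R.$$
Put $\eta=|\beta b_1|C_\Gamma\sqrt{\mathcal M}/0.56$. Lemma 3.3 gives
$$
\begin{aligned}
\|N_1v\|_{\Gamma_a}&\le\eta\|v\|_{\Gamma_a},& \|N_1v\|_{\mathcal M}&\le\eta\,C_\Gamma^{-1/2}\mathcal M^{1/4}\|v\|_{\Gamma_a},\\
\|N_2u\|_{\Gamma_a}&\le1.001|b_2|\|u\|_{\Gamma_a},\quad& \|N_2u\|_*&\le0.8\,\nu^{-1/2}|\beta b_2|\|u\|_{\Gamma_a}.
\end{aligned}\tag{16}
$$
By (15), $\eta|b_2|\le0.95\rho$. Hence
$$
\|N_2N_1v\|_{\Gamma_a}\le\rho\|v\|_{\Gamma_a},\qquad\|N_2N_1v\|_*\le1.1\,\rho\,\nu^{-1/2}\|v\|_{\Gamma_a}. \tag{17}
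$$
The operator $N_2N_1$ factors through $R$. Its rank is therefore at most that of $R$, and an eigenvector with eigenvalue $\mu\ne0$ has nonzero trace. So (17) gives $|\mu|\le\rho$, and (a) follows from (7).

For (b), write $X^{-1}(U-U^k)=(u^k,v^k)$. By (7), $u^k=N_1v^{k-1}$ and $v^k=N_2N_1v^{k-1}$. From (17) and (4),
$$
\|v^{k-1}\|_{\Gamma_a}\le\rho^{k-1}C_\Gamma^{1/2}\mathcal M^{-1/4}\|v^0\|_{H^1}.
$$
Since $\|u\|_{H^1}\le\mathcal M^{-1/2}\|u\|_{\mathcal M}$, (16) gives
$$
\|u^k\|_{H^1}\le\eta\mathcal M^{-1/2}\rho^{k-1}\|v^0\|_{H^1}\le1.31\,C_\Gamma\rho^{k-1}\|v^0\|_{H^1}.
$$
Next, $|\delta|\le\nu$ and $\rho\le1/4$ imply $\rho^2/\nu\le0.71\,C_\Gamma\sqrt{\mathcal M}$. The second bound in (17) then gives
$$\|v^k\|_{H^1}\le C_\Gamma\rho^{k-1}\|v^0\|_{H^1}.$$
Transforming back costs the condition number of $X$, and $3.1\sqrt{1.31^2+1}<6$. For GMRES, take $p(z)=(1-z)^k$. ∎

In practice, the diagonal blocks are inverted only approximately. The estimates (16) show that the coupling then costs little beyond the error of the scalar solvers.

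**Proposition 4.1.** *Under the hypotheses of Theorem 4.3, replace $\widehat H_T^{-1}$ and $\widehat H_P^{-1}$ in either preconditioner by linear maps $S_T$ and $S_P$. Suppose that $I-S_T\widehat H_T$ and $I-S_P\widehat H_P$ have operator norm at most $\epsilon$ with respect to $\|\cdot\|_{\mathcal M}$ and $\|\cdot\|_*$, respectively. Put $\vartheta=(1.1\rho)^{1/2}\nu^{-1/4}$, and suppose that*
$$\rho_\epsilon:=\epsilon+(1+\epsilon)\vartheta<1.$$
*Then the stationary iteration contracts by the factor $\rho_\epsilon$ in a weighted product of these norms, and the preconditioned eigenvalues lie within $\rho_\epsilon$ of 1.*

*Proof.* By (16) and (4), $\|N_1v\|_{\mathcal M}\le\eta_1\|v\|_*$ and $\|N_2u\|_*\le\eta_2\|u\|_{\mathcal M}$, where $\eta_1=\eta C_\Gamma^{-1/2}\mathcal M^{1/4}$ and $\eta_1\eta_2\le\vartheta^2$. Use the norm $\max\{\vartheta\eta_1^{-1}\|u\|_{\mathcal M},\|v\|_*\}$, in which both $N_1$ and $N_2$ have norm at most $\vartheta$. The two block updates of the error are
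$$
u\leftarrow(I-S_T\widehat H_T)u+S_T\widehat H_TN_1v,\qquad v\leftarrow(I-S_P\widehat H_P)v+S_P\widehat H_PN_2u .
$$
Each produces a component of size at most $\rho_\epsilon$ times the norm of its input. Since $\rho_\epsilon<1$, the conclusion holds whether the updates are made simultaneously or in succession. ∎

### 4.4. Optimality of the radius

One might hope to do better with other unknowns, shifted wave numbers, or modified boundary coefficients. All such choices have the form
$$
\Pi=Y_0\begin{bmatrix}H_1&0\\H_3&H_2\end{bmatrix}X_0,\qquad H_j\in\operatorname{span}\{I,L,B\}, \tag{18}
$$
where $X_0$ and $Y_0$ are invertible scalar $2\times2$ matrices. This class contains both preconditioners of [5] and both modal preconditioners. By permuting the blocks, it also contains the upper triangular variants.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Assume (12), and let $X_0$, $Y_0$ and the coefficients of the $H_j$ in (18) depend only on $\gamma$, $\mathcal M$ and $\Lambda$. Then there are a box satisfying (4) with $C_\Gamma=2d$ and a multilinear finite element space on it such that either $\Pi$ is singular or $\Pi^{-1}A$ has an eigenvalue with*
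$$
|\lambda-1|\ge c\,(\gamma-1)|\mathcal M-\Lambda|\sqrt{\mathcal M}.
$$

*Proof.* For $0<t,s\le\sqrt{\mathcal M}$, let $\Omega=(0,w)\times(0,w')^{d-1}$ with $w=2\sqrt\gamma\mathcal M/s$ and $w'=\sqrt{12\mathcal M/t}$. Let $\Gamma_a$ consist of the faces $x_1=0$ and $x_1=w$. Both $w$ and $w'$ are at least $2\sqrt{\mathcal M}$, so Lemma 3.1 applies. Use one multilinear element.

The function $u=x_2-w'/2$ satisfies $\mathcal MLu=tu$ and $\mathcal M\sqrt\gamma Bu=su$. Hence $A$ and $\Pi$ act as $2\times2$ matrices on the span of $(u,0)$ and $(0,u)$. Their determinants, multiplied by $\mathcal M/a$, are respectively
$$
f(t,s)=(t-i)\left(t-is-\frac{\mathcal M\kappa^2}{a}\right)-\frac{i\delta}{a}
$$
and a product $f_1f_2$ of two affine functions of $(t,s)$. The coefficients of $f$ are bounded by 2, and $f(0,0)=i\mathcal M/a$. So $|f|\le C\sqrt{\mathcal M}$ on our square of parameters.

Suppose that $\Pi$ is invertible on all these boxes, and let $\epsilon$ be the supremum of $|\lambda-1|$ over them. It suffices to show that $\epsilon\ge c|\delta|\sqrt{\mathcal M}$, and we may assume $\epsilon\le\sqrt{\mathcal M}$. The quotient $f/(f_1f_2)$ is a product of two eigenvalues. Therefore
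$$
|f_1f_2-f|\le6\epsilon|f|\le C\epsilon\sqrt{\mathcal M},\qquad 0<t,s\le\sqrt{\mathcal M}.
$$
Rescale to the unit square and use the equivalence of norms on quadratic polynomials. This shows that every coefficient of $f_1f_2-f$ is at most $C\epsilon/\sqrt{\mathcal M}$.

For a quadratic polynomial in $(t,s)$, let $\operatorname{disc}$ denote the determinant of the symmetric $3\times3$ matrix of its homogenization. A product of affine functions has a matrix of rank at most two, so $\operatorname{disc}(f_1f_2)=0$. Taking the two affine factors displayed in $f$ as new variables is a substitution whose determinant has modulus one. Hence $|\operatorname{disc}f|=|\delta|/(4|a|)$. Since $\operatorname{disc}$ is Lipschitz on bounded sets of coefficients, $|\delta|\le C\epsilon/\sqrt{\mathcal M}$. ∎

This is a worst-case statement, and its proof uses thin boxes with coarse meshes. It does not rule out gains from tuning the coefficients to a particular domain or mesh.

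## 5. Examples

Table 1 evaluates our bounds for the parameters of [5], with $\gamma=7/5$ and $C_\Gamma=6$. By Lemma 3.1, these values apply to any obstacle in a two- or three-dimensional box, provided that it stays $\sqrt{\mathcal M}$ away from the faces. In physical units, this margin is about $0.013$ mm for QEPAS and $0.12$ mm for ROTADE. The entries are evaluations of proved bounds; we report no solver runs.

| | QEPAS | ROTADE |
|---|---|---|
| $\mathcal M$ | $6.003\times10^{-5}$ | $5.404\times10^{-3}$ |
| $\Lambda$ | $9.084\times10^{-5}$ | $8.179\times10^{-3}$ |
| Original Gauss-Seidel radius $\rho_0$ | $2.1\times10^{3}$ | $23$ |
| Modal Gauss-Seidel radius $\rho$ | $1.4\times10^{-6}$ | $1.2\times10^{-3}$ |
| Modal Jacobi radius $\sqrt\rho$ | $1.2\times10^{-3}$ | $3.5\times10^{-2}$ |
| Modal Gauss-Seidel sweeps that reduce the $H^1$ error by $10^{8}$ | 3 | 5 |
| $\vartheta$ in Proposition 4.1 | $0.012$ | $0.12$ |

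*Table 1: Domain- and mesh-independent bounds, rounded upward.*

The radius $\rho_0$ is a worst case, and it is consistent with the low iteration counts observed in [5] on particular domains. The modal splitting improves the clustering on a fixed domain too. Fix the mesh and $\Lambda/\mathcal M$, and let $\mathcal M\to0$. The operator $(Z-I)^{-1}=\sigma^{-1}(1+i\mathcal ML)H_P$ stays bounded, so half of the original Gauss-Seidel eigenvalues stay away from 1. All of the modal eigenvalues converge to 1.

Finally, the order $\mathcal M^{3/2}$ is attained on a fixed domain with fine meshes. Take the unit cube with $\Gamma_a=\{x_1=0\}$ and tensor-product elements. Functions of $x_1$ alone form an invariant subspace on which $R$ has rank one. On this subspace, $R(L-z)^{-1}R^*$ converges under refinement to $n(z)=-\cot(\sqrt z)/\sqrt z$ for nonreal $z$. Thus $N_2N_1$ has an eigenvalue converging to
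$$
\mu=\frac{\beta^2b_1b_2\,n(z_t)\,n(z_p)}{\left(1+i\beta b_1b_2n(z_t)\right)\left(1-i\beta n(z_p)\right)} .
$$
As $\mathcal M\to0$ with $\Lambda/\mathcal M$ fixed, we have $|b_1b_2|\sim|\delta|$, $|n(z_t)|\sim\sqrt{\mathcal M}$ and $n(z_p)\to-\cot1$. Therefore
$$
|\mu|\sim\frac{\gamma\cot1}{\sqrt{1+\gamma\cot^21}}\,|\delta|\sqrt{\mathcal M}.
$$

## 6. Conclusions

For fixed $\Lambda/\mathcal M\neq1$ and an indefinite pressure block, splitting temperature from pressure gives a convergent GMRES method on every mesh, but its worst-case iteration count grows like $\mathcal M^{-2}$. Splitting the two modes requires the same kinds of scalar solves. In the parameter range (12), it gives an explicit radius of order $|\mathcal M-\Lambda|\sqrt{\mathcal M}$, and the domain enters only through a trace constant of the absorbing boundary. This order is the best possible in the worst case for the class (18).

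Our analysis concerns constant coefficients and insulated walls, and it takes the scalar Helmholtz solver as given. Heat exchange with the tuning fork would couple the modes on the wall as well. Finding comparable bounds in that setting is a natural next problem.
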